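# The Optimal Rate of Linear Mode Connectivity under Permutations: One-Hidden-Layer ReLU Networks on a Fixed Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how small permutations can make the barrier between two wide ReLU networks with one hidden layer, on a fixed finite set of normalized, pairwise non-parallel inputs. Entezari et al. (2022) showed that at random initialization, with width $h$ and input dimension $d$, some permutation makes the output at a given input linear along the interpolation path up to an error $\tilde O(h^{-1/(2d+4)})$. We prove that the best permutation has error $h^{-5/2}$ up to logarithmic factors, for every $d$. For two independent SGD solutions, trained with squared loss and a small learning rate of order $1/h$ (the kernel regime), the smallest training-loss barrier is $h^{-5}$ up to logarithmic factors. The constants depend on the dataset, and we show at initialization that this dependence can be exponential in its size.

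## 1 Introduction

Independently trained networks can usually be joined by a curve of low loss (Draxler et al., 2018; Garipov et al., 2018), while the straight line between them usually crosses a barrier (Frankle et al., 2020). Entezari et al. (2022) conjectured that for wide networks this barrier is approximately zero once the hidden units are suitably permuted. The conjecture underlies much of the later work on merging models by averaging their weights.

Their theoretical evidence, Theorem 3.1 of that paper, concerns two random ReLU networks with one hidden layer of width $h$. For a given input in $\mathbb R^d$, it provides a permutation for which interpolating the weights and interpolating the outputs differ by $\tilde O(h^{-1/(2d+4)})$. They suggest that the result might extend to training in the kernel regime. We ask how far the rate can be improved, and whether the best permutation removes the barrier exactly.

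We find the optimal exponent. The obstruction is that the two networks activate different numbers of neurons on an input. Under any permutation, some neurons must therefore switch on or off along the path, and each switch puts a kink in the output. Kinks can cancel each other, but there are only $h^2$ candidates, one for each pair of neurons. We show that cancellation is possible down to scale about $h^{-2}$ and no further. Since output weights have size $h^{-1/2}$, the rate is $h^{-5/2}$.

**Contributions.** All results are for pairs of ReLU networks with one hidden layer. Except in the third item, the dataset is fixed and $h\to\infty$.

- At random initialization, the error of the best permutation is $\tilde\Theta(h^{-5/2})$ (Section 3.1). So the exponent $1/(2d+4)$ can be raised to $5/2$ and no higher.
- For SGD with squared loss and a small learning rate of order $1/h$, the smallest training barrier is $\tilde\Theta(h^{-5})$ with probability tending to one (Section 3.2). In the NTK parametrization the same upper bound holds, and for each $\gamma>0$ a lower bound $h^{-5-\gamma}$ holds with probability bounded away from zero.
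- For random networks on $n$ coordinate inputs with $C\log h\le n\le h$, every permutation has error at least $c\,(n/(h\log h))^{3/2}$ (Section 3.3). On these inputs the exponent $5/2$ requires width exponential in $n$.
- For the SGD solutions above, a permutation can make the midpoint loss smaller than any fixed power of $1/h$ while its barrier tends to infinity (Section 4).

**Further related work.** The closest work is by Ferbach et al. (2024). Using optimal transport, they improve the rate for one hidden layer to $\tilde O(h^{-1/d})$ for $d\ge5$, and they also treat deep random networks and mean-field training. Their matching lower bound concerns the distance between hidden pre-activations, so it does not bound the output or the barrier. Their permutation does not use the data, whereas ours does, as both the conjecture and the theorem of Entezari et al. allow.

Zhan et al. (2025) obtain a barrier of $O(h^{-1/2})$ for a model of the minima of a teacher–student problem. Stoica et al. (2024) improve the original bound for networks with redundant neurons, using operations more general than permutations. Ainsworth et al. (2023) give practical matching algorithms and a hand-built pair of networks that no permutation connects. We know of no earlier matching bounds on the optimal barrier for random or SGD-trained networks.

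Our construction uses random subset sums (Lueker, 1998), which Pensia et al. (2020) applied to lottery tickets. Lemma 7 is a variant of the multidimensional results of Dyer and Frieze (1989), Borst et al. (2023) and Becchetti et al. (2022), and uses their second-moment method. Our convergence proof for SGD follows the standard kernel-regime argument (Jacot et al., 2018; Du et al., 2019; Oymak and Soltanolkotabi, 2019). The idea of matching neurons within cells and treating the surplus separately is from Entezari et al.

## 2 Loss Barriers

In this section, we define the quantities to be bounded and write down the output along a linear path.

### 2.1 Definitions

Let $f_\theta(x)=\sum_{i=1}^h v_i\,\sigma(u_i\cdot x)$, where $\sigma$ is the ReLU. *Random initialization* is that of Entezari et al.: all weights are independent, the entries of $u_i$ are uniform on $[-1/\sqrt d,1/\sqrt d]$, and $v_i$ is uniform on $[-1/\sqrt h,1/\sqrt h]$.

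A *dataset* consists of inputs $x_1,\dots,x_n\in\mathbb R^d$ and real labels $y_1,\dots,y_n$, with $\|x_k\|_2=\sqrt d$ and $x_k\neq\pm x_l$ for $k\ne l$. We allow $n>d$. The loss is $\mathcal L(\theta)=\frac1{2n}\sum_k(f_\theta(x_k)-y_k)^2$, and the barrier is

$$B(\theta,\theta')=\sup_{\alpha\in[0,1]}\Big[\mathcal L(\alpha\theta+(1-\alpha)\theta')-\alpha\mathcal L(\theta)-(1-\alpha)\mathcal L(\theta')\Big].$$

For a permutation $\pi$, let $\pi\theta'$ be the network whose $i$-th unit is unit $\pi(i)$ of $\theta'$. The *optimal interpolation error* is

$$\Gamma(\theta,\theta')=\min_\pi\max_k\sup_{\alpha\in[0,1]}\big|f_{\alpha\theta+(1-\alpha)\pi\theta'}(x_k)-\alpha f_\theta(x_k)-(1-\alpha)f_{\theta'}(x_k)\big|.\tag{1}$$

For $n=1$ this is the quantity in the theorem of Entezari et al., with one permutation serving all $\alpha$, as the barrier requires. If both networks have zero loss, then

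$$\frac{\Gamma^2}{2n}\le\min_\pi B(\theta,\pi\theta')\le\frac{\Gamma^2}{2}.\tag{2}$$

"With high probability" (w.h.p.) means with probability tending to $1$ as $h\to\infty$.

### 2.2 Kinks along the linear path

Put $a_i=\sqrt h\,v_i$, $w_i=\sqrt d\,u_i$ and $\xi_k=x_k/\sqrt d$, so that

$$f_\theta(x_k)=h^{-1/2}\sum_i a_i\,\sigma(w_i\cdot\xi_k).$$

We call $\omega_i=(a_i,w_i)$ a *neuron*. At initialization it is uniform on $[-1,1]^{d+1}$. For a given $\pi$, let $D_k(\alpha)$ be $\sqrt h$ times the expression inside the absolute value in (1).

The hyperplanes $\xi_k^\perp$ cut $\mathbb R^d$ into finitely many open cones, called *cells*. For a cell $s$, set $\chi_k(s)=1$ if $w\cdot\xi_k>0$ on $s$, and $\chi_k(s)=0$ otherwise. Two cells are *adjacent* if exactly one $\chi_k$ differs. Since the hyperplanes are distinct, the adjacency graph is connected (follow a generic segment), and each hyperplane separates some adjacent pair (look near a generic point on it). We assign each neuron to a cell whose closure contains its hidden weight.

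A pair $(i,j)$, with one neuron from each network, *crosses* input $k$ if its two cells have different $\chi_k$. In that case, with $z=w_i\cdot\xi_k$ and $z'=w'_j\cdot\xi_k$, define

$$\ell=|z|+|z'|,\qquad \tau=|z'|/\ell,\qquad p_{ij}(\alpha)=\ell\,(\alpha-\tau)\big(\alpha a_i+(1-\alpha)a'_j\big),\tag{3}$$

taking $\tau=0$ if $\ell=0$. We call $\tau$ the *switching time* of the pair.

Let $s'_j$ be the cell of $\omega'_j$ and $z_\alpha=\alpha z+(1-\alpha)z'$. For a pair that does not cross, $\sigma(z_\alpha)=\chi_k(s'_j)z_\alpha$. A crossing pair has the additional term $\ell(\alpha-\tau)_+$. Summing over the matched pairs $(i,j)=(i,\pi(i))$ gives

$$D_k(\alpha)=-\alpha(1-\alpha)\beta_k+S_k(\alpha)-\alpha S_k(1),\tag{4}$$

where

$$\beta_k=\sum_{(i,j)}\chi_k(s'_j)\,(a_i-a'_j)\,(w_i-w'_j)\cdot\xi_k,\qquad S_k(\alpha)=\sum_{(i,j)\text{ crossing }k}p_{ij}(\alpha)\,\mathbf 1[\alpha\ge\tau].$$

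## 3 Role of Kinks in Loss Barriers

The quadratic term in (4) can be tuned to any inverse polynomial precision by rematching neurons inside cells. The optimal rate is therefore set by the kinks in $S_k$.

### 3.1 Random initialization

**Theorem 1.** *For every dataset there are $c,C>0$ such that two independent random initializations satisfy, w.h.p.,*

$$c\,\frac{h^{-5/2}}{\log h}\;\le\;\Gamma(\theta,\theta')\;\le\;C\,h^{-5/2}\log^{10}h .$$

The lower bound holds for a single input, and for permutations chosen with full knowledge of that input and of all weights. We outline both bounds here and prove them in Appendices A–D.

For the lower bound, suppose $|D_1|\le\varepsilon$. Between two consecutive kinks at distance $g$, the slope of $D_1$ is $O(\varepsilon/g)$. Each successive kink must therefore satisfy a condition of probability $O(\varepsilon\log(1/\varepsilon))$, and there are at most $h^2$ candidates for it. When $\varepsilon\ll1/(h^2\log h)$, no long sequence of kinks qualifies. Yet every permutation has at least about $\sqrt h$ kinks.

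For the upper bound, we put the crossing pairs into clusters of about $\log h$ pairs, whose switching times agree to within $\tilde O(h^{-2})$ and whose polynomials $p_{ij}$ nearly sum to zero. A cluster moves neurons between cells while leaving almost no trace in $S_k$.

### 3.2 SGD solutions

Fix a batch size $b\in\{1,\dots,n\}$ and $\eta>0$, and let $\nu=\nu(h)\ge0$ satisfy $\eta+\nu\le10$. Start from random initialization. Each step draws a fresh uniformly random set of $b$ examples and takes a gradient step on the average of $\frac12(f_\theta(x_k)-y_k)^2$ over it, with $\sigma'(0)=0$. The learning rate is $\eta/h$ for the $v_i$ and $\nu/d$ for the $u_i$.

Plain SGD with the single learning rate $\eta/h$ is the case $\nu=\eta d/h$. SGD in the NTK parametrization is the case $\nu=\eta$.

**Theorem 2.** *Fix a dataset, $b$ and $\eta$. There are $c,C>0$ such that the following hold for two independent runs.*

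*(a) W.h.p. the runs converge to networks $\theta_\infty,\theta'_\infty$ of zero loss, and*

$$B^*:=\min_\pi B(\theta_\infty,\pi\theta'_\infty)\le C\,h^{-5}\log^{20}h .$$

*(b) If $\nu\le\log^{-5}h$, which includes plain SGD, then w.h.p. $B^*\ge c\,h^{-5}/\log^2h$.*

*(c) For any allowed $\nu$ and any $\gamma>0$, there is $p_\gamma>0$ such that for all large $h$, with probability at least $p_\gamma$, both runs converge to zero loss and $B^*\ge h^{-5-\gamma}$.*

So the conjecture of Entezari et al. holds for pairs of solutions in this regime. For plain SGD, however, w.h.p. no permutation makes the barrier exactly zero.

Theorem 2 does not follow from Theorem 1 by continuity, because training moves the neurons by much more than $h^{-2}$ and makes them dependent. We use instead the fact that SGD applies one common linear map to all neurons that stay in the same cell. We prove both bounds simultaneously for all such maps near the identity.

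### 3.3 Datasets that grow with the width

The upper bounds need many neurons in every cell, and there can be $2^n$ cells. The next theorem, proved in Appendix E, shows that an exponential requirement cannot be avoided.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $C\log h\le n\le\min(h,d)$, and let $x_k=\sqrt d\,e_k$ be multiples of the first $n$ coordinate vectors. Then two independent random initializations satisfy, w.h.p. and uniformly in $n$ and $d$,*

$$\Gamma(\theta,\theta')\ge c\Big(\frac{n}{h\log h}\Big)^{3/2}.$$

Suppose that, for some $\gamma>3/2$, a bound $\Gamma\le C(n)h^{-\gamma}$ holds on these inputs with probability at least $1/2$ at every width. Taking $h=\lfloor e^{n/C}\rfloor$ shows that $C(n)$ is at least exponential in $n$.

## 4 Searching for a Permutation at the Midpoint

Entezari et al. measure barriers at $\alpha=1/2$, and for two networks their search scores a permutation by the averaged model. The midpoint was a good proxy for the supremum in their experiments. The following example shows that it can fail badly among permutations that nearly minimize the midpoint loss.

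**Theorem 4.** *In the setting of Theorem 2, fix any $A>0$. W.h.p. there are two permutations $\pi$ that both satisfy $\mathcal L\big(\tfrac12\theta_\infty+\tfrac12\pi\theta'_\infty\big)\le h^{-A}$. The barrier of the first is at most $Ch^{-5}\log^{20}h$, and the barrier of the second is at least $c\,h^{2/5}$. The constants may depend on $A$.*

In particular, the lower bounds of Theorem 2 cannot be seen at the midpoint.

## 5 Discussions and Conclusion

We found the optimal exponent in the theorem of Entezari et al., and the corresponding exponent for the barrier between SGD solutions in the kernel regime. On a fixed dataset, neither depends on the input dimension. Our permutation makes no attempt to pair nearby neurons and relies on their errors cancelling. This is why it can go below the scale of the optimal transport lower bound.

The main limitation is that the upper bounds are asymptotic for a fixed dataset and concern only its inputs. They say nothing about test loss, feature learning, or aligning many networks at once. We have not determined the logarithmic factor in Theorem 1, whether Theorem 3 is sharp, or whether Theorem 2(c) holds with probability tending to one. Deeper networks are also open: there a switching time depends on the permutations of earlier layers, so our count of $h^2$ candidates no longer applies.

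# Appendix

Throughout, $h$ is large. In Appendices A–D, the constants $c,C>0$ may change from line to line and may depend on the dataset, on $\eta$, and on a precision parameter $A$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $h$. All such bounds below are uniform, so we may intersect polynomially many of these events.

## A Deformations of a Random Initialization

Let $h^{-1}\le\rho\le h^{-0.45}$. A neuron of an initialization $\theta$ is *marginal* if $|w_i\cdot\xi_k|\le\rho$ for some $k$. This has probability $O(\rho)$.

A network $\tilde\theta$ is a *$\rho$-deformation* of $\theta$ if its neurons lie in $[-2,2]^{d+1}$ and there are matrices $M_s$, one for each cell, such that:

- every entry of $M_s-I$ has absolute value at most $h^{-1/4}$;
- every non-marginal neuron with $w_i\in s$ satisfies $\tilde\omega_i=M_s\omega_i$ and $\|\tilde w_i-w_i\|_2\le\rho/2$.

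The matrices may depend on $\theta$ in any way. A $\rho$-deformation is also an $h^{-0.45}$-deformation, and $\theta$ is a deformation of itself.

For two independent initializations $\theta,\theta'$, let $X$ be their total number of marginal neurons, and let

$$Y=\big|\#\{i:w_i\cdot\xi_1>0\}-\#\{j:w'_j\cdot\xi_1>0\}\big|.$$

**Rounding.** Fix $A\ge4$. Given deformations of $\theta$ and $\theta'$, round the entries of each $M_s-I$ and $M'_s-I$ toward zero to multiples of $h^{-A-2}$. Recompute the non-marginal neurons with the rounded matrices, and leave the marginal ones as they are. Each neuron moves by $O(h^{-A-2})$. Hence non-marginal neurons remain in their initial cells, and for every permutation each $D_k$ changes by $O(h^{-A-1})$, uniformly in $\alpha$.

There are at most $h^C$ rounded families $(M,M')$. For a fixed family, define the *ideal neurons* $\hat\omega_i=M_s\omega_i$, where $w_i\in s$, for all $i$, and define $\hat\omega'_j$ likewise. They are independent and have densities bounded by $C$ and supported in $[-2,2]^{d+1}$. They agree with the rounded networks at every non-marginal index.

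## B Proof of the Lower Bound

**Proposition 5.** *There is $C_0\ge1$, depending only on the inputs, with the following property. Let $m\ge1$ be an integer and $h^{-3}\le\varepsilon\le h^{-2}$. Outside an event of probability at most*

$$h^{C_0}\,(C_0h^2\varepsilon\log h)^m,$$

*if $Y\ge(m+1)(X+1)$, then all $\rho$-deformations $\tilde\theta,\tilde\theta'$ of $\theta,\theta'$ satisfy $\Gamma(\tilde\theta,\tilde\theta')>\varepsilon/\sqrt h$.*

*Proof.* Suppose that $Y\ge(m+1)(X+1)$, and that some deformations and some permutation give $\sup|D_1|\le\varepsilon$. Round with $A=4$, so that $\sup|D_1|\le2\varepsilon$.

**A run of kinks.** Call a matched pair *regular* if both of its neurons are non-marginal. At least $Y$ pairs have opposite initial signs on $\xi_1$, so at least $Y-X$ regular pairs cross input 1. Each of the at most $X$ irregular pairs contributes a piecewise quadratic function with at most one breakpoint. These breakpoints cut $[0,1]$ into at most $X+1$ closed intervals. Since $(Y-X)/(X+1)>m$, one of the intervals contains at least $m+1$ switching times of regular pairs.

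Let $\tau_1\le\dots\le\tau_{m+1}$ be the first $m+1$ of them, and let $p_1,\dots,p_{m+1}$ be their polynomials (3). By (4), there is a quadratic $q$ with coefficients $O(h)$ such that

$$D_1=q+p_1+\dots+p_r\quad\text{on }[\tau_r,\tau_{r+1}],\qquad r=1,\dots,m.$$

Round the coefficients of $q$ to multiples of $\varepsilon/3$. The result $P_0$ is one of at most $h^{13}$ quadratics, and $P_r=P_0+p_1+\dots+p_r$ satisfies $|P_r|\le3\varepsilon$ on $[\tau_r,\tau_{r+1}]$.

Every quadratic $P$ obeys $gP'(\tau)=-3P(\tau)+4P(\tau+g/2)-P(\tau+g)$. Writing $J_r=p_r'(\tau_r)$, we obtain

$$\big|J_r+P'_{r-1}(\tau_r)\big|\le\frac{24\,\varepsilon}{\tau_{r+1}-\tau_r},\qquad r=1,\dots,m,\tag{5}$$

where a zero gap imposes no condition.

**The probability of a run.** Fix a rounded family, a quadratic $P_0$, and an ordered list of $m+1$ index pairs that share no neuron. We bound the probability that the corresponding pairs of ideal neurons all cross input 1, have ordered switching times, and satisfy (5).

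For one pair, $(z,z',a,a')$ has bounded density and bounded support. On each of the two quadrants where $zz'<0$, change variables to $(\tau,\ell,J,e)$, where

$$J=\ell\,(\tau a+(1-\tau)a'),\qquad e=a-a'.$$

We have $dz\,dz'=\ell\,d\ell\,d\tau$ and $\ell\,da\,da'=dJ\,de$, so the change preserves volume. Thus, on the event that the pair crosses, $(\tau,\ell,J,e)$ has density at most $C$ on a bounded box. The $m+1$ pairs are independent.

The polynomial $P_{r-1}$ depends only on the first $r-1$ pairs. Hold all the variables $\tau,\ell,e$ fixed, and integrate over $J_{m+1},J_m,\dots,J_1$ in this order. By (5), the integral over $J_r$ contributes at most $\min\{C,\,48\varepsilon/(\tau_{r+1}-\tau_r)\}$ for each $r\le m$. Next integrate over the $m$ gaps, using

$$\int_0^1\min\{C,\,48\varepsilon/g\}\,dg\le C\varepsilon\log h .$$

The remaining variables have bounded ranges, so the probability is at most $C(C\varepsilon\log h)^m$. A union bound over $h^C$ families, $h^{13}$ quadratics and $h^{2m+2}$ lists finishes the proof. ∎

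## C Proof of the Upper Bound

**Proposition 6.** *Fix $A\ge4$ and let $\rho=h^{-0.45}$. W.h.p., for all $\rho$-deformations of $\theta$ and $\theta'$, there are two permutations that both satisfy $\max_k|D_k(1/2)|\le h^{-A}$. The first has $\max_k\sup|D_k|\le Ch^{-2}\log^{10}h$, and the second has $\sup|D_1|\ge ch^{0.7}$.*

### C.1 Subset sums

**Lemma 7.** *Fix an integer $m\ge1$ and constants $c_0,\kappa\in(0,1]$ and $A'>0$. Let $R\in[\log h,2\log h]$ be an integer. Let $Z_1,\dots,Z_N\in\mathbb R^m$ be independent, with $N\ge\log^{m+5}h$. Suppose that the law of each $Z_r$ is at least $c_0$ times the uniform law on $[-\kappa,\kappa]^m$.*

*(i) W.o.p., for every $Z^*\in[-\kappa,\kappa]^m$ there is a set $I$ of exactly $R$ indices with $\|\sum_{r\in I}Z_r-Z^*\|_\infty\le h^{-A'}$.*

*(ii) Suppose also that each $Z_r$ is symmetric, and let $\psi_r$ be fixed linear functionals. For $Z^*=0$, w.o.p. there is such a set with $\sum_{r\in I}\psi_r(Z_r)\ge0$, and one with $\sum_{r\in I}\psi_r(Z_r)\le0$.*

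*Proof.* By rescaling, assume $\kappa=1$. Put $\delta=h^{-A'}/2$ and $L=4R(2R)^m$, and fix $Z^*$. Split the vectors into blocks of size $\lceil2RL/c_0\rceil=O(\log^{m+2}h)$. There are at least $\log^2h$ full blocks.

Generate each vector by first tossing a coin which, with probability $c_0$, makes it uniform on the cube. With probability $1-o(1)$, a given block contains $RL$ uniform vectors. Condition on the coins and arrange these vectors in $R$ rows of length $L$. A *transversal* takes one vector from each row. It *succeeds* if its sum is within $\delta$ of $Z^*$ in the maximum norm.

A sum of $R$ independent uniform variables on $[-1,1]$ has an even unimodal density supported in $[-R,R]$. For large $R$, it lies outside $[-2,2]$ with probability at least $1/2$. Its density is therefore at least $1/(4R)$ on $[-2,2]$. So each transversal succeeds with the same probability $\mu\ge(\delta/(2R))^m$.

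Disjoint transversals are independent, and at most a fraction $R/L$ of the ordered pairs of transversals intersect. Two distinct transversals both succeed with probability at most $\mu\delta^m$, since the second contains a uniform vector outside the first. By Chebyshev's inequality, the probability that no transversal succeeds is at most

$$\frac1{L^R\mu}+\frac RL\cdot\frac{\delta^m}{\mu}\le o(1)+\frac14 .$$

Hence each block independently contains, with probability at least $1/2$, a set of $R$ vectors whose sum is within $\delta$ of $Z^*$. W.o.p. some block does. A union bound over a $\delta$-net of targets gives (i).

For (ii), negating all the vectors of a block preserves their joint law and exchanges the two signs. So each block contains a set of a prescribed sign with probability at least $1/4$. ∎

### C.2 Proof of Proposition 6

**Step 1: a baseline matching.** In each cell, pair the $r$-th neuron of $\theta$ with the $r$-th neuron of $\theta'$, in order of index, for as long as both exist. Call these the *baseline pairs*. W.h.p. the following hold:

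- each network has at least $ch$ neurons in each cell, and the two counts differ by at most $h^{0.55}$;
- $X\le Ch^{0.55}$;
- in each cell, the sum of $(a_i-a'_j)(w_i-w'_j)$ over the baseline pairs has norm at most $h^{0.55}$.

All three follow from Hoeffding's inequality. For the last one, condition on the hidden weights, after which the terms are independent, bounded and centered. None of these events involves the deformation.

Condition on the initial cells of all neurons, assuming the first item. In each cell, group the first half of the baseline pairs two by two, and call each such couple a *swap*. The neurons in the second half form the *reserve*.

In Steps 2–5 we fix a rounded family and work with its ideal neurons, dropping the hats. Every event in these steps holds w.o.p., and hence w.o.p. for all rounded families at once.

**Step 2: core neurons.** For each cell $s$, fix a closed ball $Q_s\subset s\cap(-\frac12,\frac12)^d$ of positive radius. A neuron with initial cell $s$ is *core* if it lies in $[-\frac12,\frac12]\times Q_s$.

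A neuron with initial cell $s$ is uniform on $M_s\big([-1,1]\times(s\cap[-1,1]^d)\big)$, and this set contains $[-\frac12,\frac12]\times Q_s$ for large $h$. So each neuron is independently core with probability at least $c$. W.o.p., each cell has at least $ch$ swaps whose four neurons are core, and at least $ch$ core reserve neurons in each network.

Condition on which neurons are core. The core neurons are then independent and uniform on their product sets. They satisfy $c\le|w\cdot\xi_k|\le C$ for every $k$. They are non-marginal, because they lie within $O(h^{-1/4})$ of their initial values. W.o.p., in each cell and each network, at least $ch$ core reserve neurons have $a\ge1/4$.

**Step 3: pairs that switch together.** Divide $[0,1)$ into $\lceil h^2/\log^9h\rceil$ half-open *windows* of equal length $\lambda$. For adjacent cells $s,s'$, a pair has *type* $(s,s')$ if it joins a core reserve neuron of the first network in $s$ to one of the second network in $s'$. Such a pair crosses exactly one input.

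A *group* consists of $N=\lceil\log^7h\rceil$ pairs of one type whose switching times lie in one window. We claim that w.o.p. there are $W=\lceil h^{0.6}\rceil$ groups of every type, with no neuron used twice and no window shared by two groups.

For core neurons, $|w\cdot\xi_k|$ has bounded density. A fixed interval of length $2/h$ contains more than $\log h$ of these values with probability at most $(C/\log h)^{\log h}$. So w.o.p., for every $k$, no interval of length $1/h$ contains more than $\log h$ of them.

On core pairs, the derivatives of $\tau=|z'|/(|z|+|z'|)$ in $|z|$ and in $|z'|$ are bounded away from zero. Given one neuron and one window, the partner's value is thus confined to an interval of length $C\lambda<1/h$. Hence, for each type, a neuron belongs to at most $\log h$ pairs with switching time in a given window.

Now choose the groups one at a time. At any stage, only $O(WN)=o(h)$ neurons have been used, so at least $ch^2$ pairs of the required type avoid them. Only $O(Wh\log h)=o(h^2)$ of these pairs lie in used windows. Some unused window therefore contains at least $ch^2\lambda\ge c\log^9h$ of them. They form a graph of maximum degree at most $\log h$, which has a matching of size at least $c\log^8h\ge N$. This proves the claim.

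**Step 4: clusters that cancel.** Step 3 used only the hidden weights. Conditionally on these, the output weights of core neurons are independent and uniform on $[-\frac12,\frac12]$.

Consider a group whose window starts at $\tau_0$. For a pair in it, put $\zeta=\tau-\tau_0\in[0,\lambda)$, $\bar a=\tau_0a_i+(1-\tau_0)a'_j$ and $e=a_i-a'_j$. Then

$$p_{ij}(\alpha)=-\ell\zeta\bar a+\ell(\bar a-\zeta e)(\alpha-\tau_0)+\ell e\,(\alpha-\tau_0)^2 .$$

The vector $Z=(\ell(\bar a-\zeta e),\,\ell e)$ is a linear image of $(a_i,a'_j)$, under a map with bounded entries and determinant of absolute value $\ell^2\ge c$. So $Z$ is uniform on a symmetric parallelogram of bounded area that contains a fixed square around $0$. The constant term $-\ell\zeta\bar a$ is a linear functional of $Z$ and has size $O(\lambda)$.

Let $R=\lceil\log h\rceil$, and apply Lemma 7(ii) with $m=2$ and $A'=A+2$. W.o.p., for every group, each of the sizes $R$ and $R+1$, and each sign, there is a subset of the group of that size such that

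$$\Big|\sum p_{ij}(\alpha)-\Psi\Big|\le2h^{-A-2}\quad\text{for all }\alpha\in[0,1],\qquad|\Psi|\le CR\lambda,\tag{6}$$

where the constant $\Psi$ is zero or has the prescribed sign. We call such a subset a *cluster*.

**Step 5: tuning the quadratic term.** Take a swap $(i,j),(i',j')$ of four core neurons in a cell $s$. Exchanging the two partners changes $\sum(a-a')(w-w')$ by

$$Z=(a_i-a_{i'})(w'_j-w'_{j'})+(a'_j-a'_{j'})(w_i-w_{i'}).$$

Under the conditioning of Step 2, these vectors are independent across swaps.

They also satisfy the hypothesis of Lemma 7 with $m=d$. For any constant $c_1>0$, the event that $a'_j-a'_{j'}\ge1/2$ and $|a_i-a_{i'}|\le c_1$ has constant probability. On this event the first summand is $O(c_1)$. The vector $w_i-w_{i'}$ is independent of the other variables and has density bounded below near $0$. For small $c_1$, it follows that $Z$ has conditional density bounded below on a fixed cube $[-\kappa,\kappa]^d$.

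Apply Lemma 7(i), with $A'=A+2$, to $\lceil h^{0.8}\rceil$ disjoint sets of $\lceil\log^{d+5}h\rceil$ swaps, and divide a target equally among the sets. W.o.p., every $Z^*_s$ with $\|Z^*_s\|_\infty\le\kappa h^{0.8}$ is within $h^{-A-1}$ of the total change produced by some set of swaps in $s$.

Changes $(Z^*_s)_s$ alter $\beta_k$ by $\sum_s\chi_k(s)\,\xi_k\cdot Z^*_s$. This fixed linear map is onto $\mathbb R^n$. Indeed, take adjacent cells $s,s'$ with $\chi_k(s)=1$ and $\chi_k(s')=0$. Setting $Z^*_s=\xi_k$, $Z^*_{s'}=-\xi_k$ and all others to zero gives the $k$-th coordinate vector. Swaps create no crossing pairs, so we have shown:

(★) *Swaps can change $\beta=(\beta_k)_k$ by any prescribed vector of size $O(h^{3/4})$, up to an error $O(h^{-A-1})$, without changing any $S_k$.*

**Step 6: the first permutation.** The rest of the proof is deterministic. Take any two deformations and round them. Define the *excess* of a cell as its number of unmatched neurons in the first network minus that in the second. Before anything is matched, the excesses sum to zero. They are $O(h^{0.55})$ by Step 1, since only marginal neurons can have changed cells.

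Matching a cluster of size $R+1$ and type $(s,s')$ together with a cluster of size $R$ and type $(s',s)$ moves one unit of excess from $s$ to $s'$. The adjacency graph is connected, so $O(h^{0.55})$ such moves make every excess zero. Since $W\gg h^{0.55}$, each cluster can come from a different group. Fix these groups and sizes.

For each input $k$, go through the chosen groups that cross $k$, in the order of their windows. From each, select a cluster whose constant $\Psi$ has sign opposite to the sum of the earlier constants. All partial sums are then at most $CR\lambda$ in absolute value.

At a given $\alpha$, clusters in later windows contribute nothing to $S_k(\alpha)$. Clusters in earlier windows contribute their full polynomials, which are controlled by (6). At most one cluster has $\alpha$ in its window, and it contributes $O(R\lambda)$ by (3). Therefore

$$\sup|S_k|\le CR\lambda+2h^{-A-1}\le Ch^{-2}\log^{10}h.\tag{7}$$

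Keep every baseline pair that contains no marginal neuron and no neuron of a selected cluster. This keeps all swaps of four core neurons. There remain $O(h^{0.6})$ unmatched neurons, with zero excess in every cell. Match them arbitrarily within cells.

Each kept neuron lies within $O(h^{-1/4})$ of its initial value. By the third item of Step 1,

$$\|\beta\|_\infty=O\big(h^{0.55}+h\cdot h^{-1/4}+h^{0.6}\big)=O(h^{3/4}).$$

Use (★) to arrange that $\beta_k=4S_k(1/2)-2S_k(1)+O(h^{-A-1})$ for every $k$. By (4) and (7), we get $D_k(1/2)=O(h^{-A-1})$ and $\sup|D_k|\le Ch^{-2}\log^{10}h$. Undoing the rounding costs another $O(h^{-A-1})$.

**Step 7: the second permutation.** Let $s,s'$ be adjacent across $\xi_1^\perp$. After selecting the clusters, also match $\lceil h^{0.7}\rceil$ pairs of type $(s,s')$ and equally many of type $(s',s)$, using unmatched core reserve neurons with $a\ge1/4$. The excesses remain zero.

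The new switching times lie in $[c,1-c]$. So the new pairs add to $S_1$ a function $F$ that vanishes on $[0,c]$, is $O(h^{0.7})$ everywhere, and has $F(1)\ge ch^{0.7}$. Complete the matching as in Step 6. The term $h^{0.6}$ becomes $h^{0.7}$, so (★) still applies and gives $D_k(1/2)=O(h^{-A-1})$.

Now $D_1=q+F+o(1)$ for a quadratic $q$. On $[0,c]$ we have $|q|\le\sup|D_1|+1$, and hence $|q(1)|\le C(\sup|D_1|+1)$. Since $D_1(1)=0$, we also have $|q(1)|\ge F(1)-1$. Thus $\sup|D_1|\ge ch^{0.7}$. Both conclusions survive undoing the rounding. ∎

## D Proofs of Theorems 1, 2 and 4

### D.1 SGD produces a deformation

**Lemma 8.** *There are a constant $C_1\ge1$ and an event $G$ of probability $1-o(1)$, determined by the initialization, with the following property. Let $1\le\Lambda\le\log h$ and $\rho\in[h^{-1},h^{-0.45}]$ satisfy $\rho\ge4\nu\Lambda h^{-1/2}$. Conditionally on the initial hidden weights, the probability that $G$ holds but SGD fails to converge to a zero-loss $\rho$-deformation of its initialization is at most $C_1/\Lambda$.*

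*Proof.* Let $r_t\in\mathbb R^n$ be the vector of residuals $f_{\theta_t}(x_k)-y_k$ at step $t$. Let $g_t$ equal $r_t/b$ on the batch and $0$ elsewhere. Conditionally on the past, $\mathbb Eg_t=r_t/n$ and $\mathbb E\|g_t\|_1^2\le\|r_t\|_2^2/n$. A neuron is updated by

$$(a,w)\mapsto\big(a-\eta h^{-1/2}\phi\cdot w,\;\;w-\nu h^{-1/2}a\phi\big),\qquad \phi=\sum_kg_{t,k}\,\mathbf 1[w\cdot\xi_k>0]\,\xi_k,\tag{8}$$

and $\|\phi\|_2\le\|r_t\|_2$. This multiplies the neuron by a matrix within $10h^{-1/2}\|r_t\|_2$ of $I$ in operator norm. The matrix is the same for all neurons in the same open cell.

Let $T$ be the first $t$ with $\sum_{t'\le t}\|r_{t'}\|_2>\Lambda$. For $t\le T$, the product of the matrices applied to any neuron is within $O(\Lambda h^{-1/2})$ of $I$. So the neuron stays in $[-2,2]^{d+1}$, and by (8) its hidden weight moves by at most $2\nu\Lambda h^{-1/2}\le\rho/2$. Non-marginal neurons therefore never leave their cells, and those in one cell are multiplied by the same product. If $T=\infty$, the products converge and $r_t\to0$, so the limit is a zero-loss $\rho$-deformation. It remains to bound the probability that $T<\infty$.

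For a neuron $\omega=(a,w)$, define the $n\times n$ matrix

$$H(\omega)_{kl}=\eta\,\sigma(w\cdot\xi_k)\,\sigma(w\cdot\xi_l)+\nu\,a^2\,\mathbf 1[w\cdot\xi_k>0,\ w\cdot\xi_l>0]\;\xi_k\cdot\xi_l,$$

and let $H$ be its mean at initialization. Both summands are positive semidefinite. The functions $\sigma(w\cdot\xi_k)$ are linearly independent on the cube, because only the $k$-th has a kink at a generic point of $\xi_k^\perp$. Hence $H\succeq cI$, uniformly in $\nu$. Also $|H_{kl}|\le H_{kk}=(\eta+\nu)/6\le5/3$.

Let $G$ be the event that at most $Ch^{0.55}$ neurons are marginal at threshold $h^{-0.45}$, and that $\frac1h\sum_iH(\omega_i)$ is within $h^{-1/4}$ of $H$ at initialization. It has probability $1-o(1)$.

Assume $G$ and $t<T$. By (8), a neuron that is not marginal at this threshold changes the output vector by $-h^{-1}H(\omega)g_t+O(h^{-3/2}\|r_t\|_2^2)$. Its matrix $H(\omega)$ is within $O(\Lambda h^{-1/2})$ of its initial value. Any other neuron changes the output by $O(h^{-1}\|r_t\|_2)$. Summing over the neurons and using $\|r_t\|_2\le\Lambda$, we get

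$$r_{t+1}=r_t-Hg_t+O\big(h^{-1/4}\|r_t\|_2\big).$$

In the norm given by $\|r\|_*^2=r^\top H^{-1}r$, and conditionally on the past,

$$\mathbb E\|r_t-Hg_t\|_*^2=\|r_t\|_*^2-\frac2n\|r_t\|_2^2+\mathbb E\,g_t^\top Hg_t\le\|r_t\|_*^2-\frac{\|r_t\|_2^2}{3n}.$$

Hence $\mathbb E\|r_{t+1}\|_*\le(1-c)\|r_t\|_*$ on $G\cap\{t<T\}$. By induction, on $G$,

$$\mathbb E\big[\|r_t\|_*\mathbf 1[t\le T]\,\big|\,\theta_0\big]\le(1-c)^t\|r_0\|_*,\qquad\text{so}\qquad\mathbb E\Big[\sum_{t\le T}\|r_t\|_2\,\Big|\,\theta_0\Big]\le C\|r_0\|_2 .$$

Given the hidden weights, the initial $a_i$ are independent and centered, so $\|r_0\|_2$ has conditional mean at most $C$. If $T<\infty$, the sum above exceeds $\Lambda$. Markov's inequality finishes the proof. ∎

### D.2 Completing the proofs

**Upper bounds and Theorem 4.** Proposition 6, applied to the initializations themselves, gives the upper bound in Theorem 1. By Lemma 8 with $\Lambda=\log h$ and $\rho=h^{-0.45}$, w.h.p. both runs converge to zero-loss $\rho$-deformations. The loss along the path between them is then $\frac1{2nh}\sum_kD_k(\alpha)^2$. Proposition 6 now gives Theorem 2(a) and Theorem 4.

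**Lower bounds in Theorems 1 and 2(b).** Take

$$\rho=4h^{-1/2}\log^{-4}h,\qquad m=\lceil\log^2h\rceil,\qquad\varepsilon=\frac1{2C_0h^2\log h}.$$

W.h.p. $X\le C\sqrt h\log^{-4}h$ by Chernoff's bound, and $Y\ge\sqrt h/\log h$ by the central limit theorem. So $Y\ge(m+1)(X+1)$. The exceptional probability in Proposition 5 is $h^{C_0}2^{-m}=o(1)$. Hence, w.h.p., $\Gamma>\varepsilon/\sqrt h$ for all pairs of $\rho$-deformations.

This includes the initializations, which completes Theorem 1. If $\nu\le\log^{-5}h$, then by Lemma 8 with $\Lambda=\log h$ it w.h.p. also includes the trained networks. Theorem 2(b) follows from (2).

**Theorem 2(c).** We may assume $\gamma\le1$. Take $\Lambda=4C_1$, $\rho=40\Lambda h^{-1/2}$, $\varepsilon=h^{-2-\gamma/3}$, and a constant integer $m>3C_0/\gamma$. The exceptional probability in Proposition 5 is $o(1)$, and w.h.p. $X+1\le C_2\sqrt h$ for a constant $C_2$.

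The event $Y\ge(m+1)C_2\sqrt h$ depends only on the initial hidden weights. By the central limit theorem, it has probability at least some $p_0>0$ for large $h$. Given the hidden weights, each of the two failure events in Lemma 8 has probability at most $1/4$. So with probability at least $p_0/2-o(1)$, both runs converge to zero loss and $\Gamma>h^{-5/2-\gamma/3}$. By (2), $B^*\ge h^{-5-\gamma}$ for large $h$. ∎

## E Proof of Theorem 3

Recall that $\xi_k=e_k$ and $C\log h\le n\le h$. We must show that $\Gamma\ge c\,(n/(h\log h))^{3/2}$ w.h.p. All constants in this section are absolute. We use two standard facts (Lovász and Vempala, 2007, Section 5). A linear combination of independent log-concave variables is log-concave. A log-concave density on $\mathbb R$ with variance $V$ is bounded by $V^{-1/2}$.

Let $K=\lceil8h\log h/n\rceil$, so that $8\log h\le K\le9h/C$. Call a neuron of the first network *heavy* if $|a_i|\ge1/2$. W.h.p. at least $h/3$ neurons are heavy. Condition on the output weights of both networks, assuming this. For a heavy neuron and any partner, $|\alpha a_i+(1-\alpha)a'_j|\ge1/8$ whenever $\alpha\in[3/4,1]$.

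Fix $\pi$. The functions $D_1,\dots,D_n$ are independent, since they use different coordinates of the hidden weights. Fix $k$ as well. The vectors $(z,z')$ of the matched pairs are independent and uniform on $[-1,1]^2$. On the event that a pair crosses, $(\tau,\ell)$ has density $\ell/2$ on $\{0<\ell\le1/\max(\tau,1-\tau)\}$. So $\tau$ has density at least $1/4$ on $(0,1)$. Given $\tau$, the variable $\ell$ is log-concave with variance at least $1/18$.

Divide $[3/4,1]$ into $K$ intervals $[\alpha_r,\alpha_r+3\lambda]$, where $\lambda=1/(12K)$, and set

$$\Delta_r=D_k(\alpha_r+3\lambda)-3D_k(\alpha_r+2\lambda)+3D_k(\alpha_r+\lambda)-D_k(\alpha_r).$$

Let $N_r$ be the number of crossing pairs with a heavy neuron and with $\tau\in[\alpha_r+2\lambda,\alpha_r+\frac52\lambda]$. Call $r$ *rich* if $N_r\ge h/(1152K)$.

For any fixed set of $\lceil K/2\rceil$ indices, the sum of the $N_r$ is a sum of independent indicators with mean at least $\frac h3\cdot\frac K2\cdot\frac\lambda8=h/576$. If none of these indices is rich, the sum is below half its mean. By Chernoff's bound and a union bound, fewer than $K/2$ indices are rich with probability at most $2^Ke^{-h/4608}$. This is at most $e^{-K/2}$ if $C$ is large.

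Now condition on which pairs cross and on their switching times. Third differences annihilate quadratics. So by (4), $\Delta_r$ is a linear combination of the variables $\ell$ of the pairs that switch strictly inside the $r$-th interval. The $\Delta_r$ are therefore independent and log-concave.

A pair counted by $N_r$ affects only the first of the four terms of $\Delta_r$ through its kink, and its coefficient has absolute value at least $\frac18\cdot\frac\lambda2$. For rich $r$, the standard deviation of $\Delta_r$ is thus at least $c\sqrt h\,K^{-3/2}$. Put $\varepsilon=c'\sqrt h\,K^{-3/2}$ with $c'$ small. Then $\mathbb P(|\Delta_r|\le8\varepsilon)\le e^{-1}$ for every rich $r$.

Since $\sup|D_k|\le\varepsilon$ implies $|\Delta_r|\le8\varepsilon$ for all $r$,

$$\mathbb P\big(\sup|D_k|\le\varepsilon\big)\le2e^{-K/2}\le e^{-K/4}.$$

The probability that this happens for all $n$ inputs is at most $e^{-nK/4}\le h^{-2h}$. A union bound over the $h!\le h^h$ permutations shows that, w.h.p.,

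$$\Gamma>c'K^{-3/2}\ge c\,\big(n/(h\log h)\big)^{3/2}.\qquad∎$$
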